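# An Exact and Stable Distance Geometry Formulation of Inverse Kinematics for All Revolute Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse kinematics can be posed as the problem of placing points at prescribed distances. Marić et al. proved that the two problems are equivalent for tree-structured robots whose consecutive joint axes are coplanar. Their hypothesis prevents a link from being replaced by its mirror image. In this paper, we remove the hypothesis without leaving distance geometry. We construct a graph with twelve vertices per joint whose realizations correspond one-to-one with the inverse kinematics solutions of an arbitrary revolute mechanism. Skew axes, closed loops, full pose goals and asymmetric joint limits are all allowed, and handedness is enforced by distance equalities alone. The correspondence is also stable: for $n$ joints and links of bounded size, every placement with residual $\varepsilon\le1$ lies within $O(n^2\varepsilon)$ of a configuration whose kinematic error is $O(n^2\varepsilon)$. The factor $n^2$ in the distance bound is optimal for models with short edges near the robot. Finally, we show that a serial chain has an exact model made only of points attached to its links if and only if consecutive axes are coplanar, and a stable one if and only if they intersect.

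## I. Introduction

A revolute mechanism is a set of rigid links joined by hinges. Its *inverse kinematics* (IK) problem asks for hinge angles that bring designated links to prescribed positions or poses. One way to avoid the resulting trigonometric equations is to attach points to the links and record the distances that stay constant during motion. IK then becomes an instance of the *distance geometry problem* (DGP), to which matrix completion methods apply.

This reformulation is faithful only if every solution of the DGP describes the original robot. Marić et al. [1, Proposition 1] proved this for a model with two points on each joint axis, under the assumption that consecutive axes are coplanar. When two consecutive axes are skew, their four points span a tetrahedron whose mirror image has the same edge lengths. Reflections also limit that model to position or direction goals and to symmetric joint limits. Closed loops are not treated in [1].

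Coplanarity has a numerical cost as well. A flat tetrahedron can be twisted by an amount $s$ while its edge lengths change only by $O(s^2)$. Thus the property that makes the model exact also makes it badly conditioned.

In this paper, we address both difficulties by adding *floating* points, which move with the robot but are fixed in no link. Five floating points carry the rotation of a joint around three perpendicular axes of the parent link. The rotation returns with a constant phase shift whose sign depends on the handedness of the parent. The child link fits this phase shift only if it has the same handedness. Our contributions are the following:

1. we give an explicit DGP of linear size that is equivalent to IK for every revolute mechanism, with intervals used only for joint limits and clearances (Theorem 1(a));
2. we prove a global linear error bound with an absolute constant, and show that the DGP has no singularities beyond those of the IK problem (Theorem 1(b),(c));
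3. we determine which serial chains have exact or stable models without floating points, which gives a converse to the result of [1] (Theorem 2); and
4. we show that the model of [1] has no linear error bound, and that the growth of our bound with the number of joints is optimal (Propositions 1 and 2).

Section II discusses earlier work, and Section III collects the geometric tools. Section IV constructs the model and proves the equivalence. Section V contains the lower bounds, and Section VI states the remaining limitations.

## II. Related Work

We first review formulations of IK in Cartesian coordinates, and then the results on linkages that bear on our construction.

### A. Inverse Kinematics

The representation of a joint axis by two points appears in the work of Porta, Ros and Thomas [2]. The closest result to ours is the equivalence of Marić et al. [1], from which we also take the use of base vertices, goal distances and spherical obstacles. The convex solver CIDGIK [3] keeps the coplanarity hypothesis and does not support arbitrary joint limits. The learned solver of [4] is built on the same graph. Both [1] and [3] propose cross products as a way to exclude reflections, but the resulting problem is no longer a DGP.

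Formulations in rotation matrices [5], [6] cover general geometry by imposing membership in $\mathrm{SO}(3)$ directly. From them we borrow the encoding of a recentred joint limit as a bound on one distance.

### B. Distance Geometry

Two classical observations underlie our lower bounds. Part of a framework can be reflected across a plane that contains its attachments to the rest [7], and a flat simplex is infinitesimally flexible [8].

The use of auxiliary moving points belongs to the theory of linkage universality developed by Kempe [9] and by Kapovich and Millson [10]. King [11, Theorems 1.1 and 1.2] proved two such results in $\mathbb R^3$. For every compact real algebraic set, some linkage of bars has finitely many copies of that set as its configuration space. If upper bounds on distances are also allowed, one obtains exactly one copy of any compact set defined by polynomial equations and weak inequalities.

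The bare existence of an *interval* DGP with a given IK solution set therefore follows from King's work, and we do not claim it as new. His construction uses inequalities to discard the extra copies even when the original problem has none, and his theorems state no bound on size or on sensitivity to errors. Our construction needs no such inequalities, has a fixed small size per joint, and controls approximate realizations.

Its mechanical ingredients are classical. Villarceau circles [12] give rise to overconstrained linkages such as Bennett's [13], [14], and a coupling that is symmetric about the bisecting plane of two shafts transmits rotation at constant velocity [15]. We have not seen a cycle of such couplings used to enforce handedness.

## III. Background

In this section, we state the DGP and prove two elementary lemmas. We write $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$, put $\mathbf 1=(1,1,1)$, and let $R_z(\theta)$ be the rotation about $e_3$. Isometries are identified with homogeneous matrices, and estimates on them are entrywise. An isometry is *proper* if it preserves orientation.

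### A. Distance Geometry

**Problem 1 (Distance Geometry Problem).** Let $G=(V,E)$ be a graph in which each edge is either a *bar*, with a prescribed length $d\ge0$, or an *interval edge*, with a prescribed closed interval of lengths. Find $P:V\to\mathbb R^3$ such that $\|P_u-P_v\|$ is an allowed length for every edge $\{u,v\}$.

Any map $P:V\to\mathbb R^3$ is a *placement*, and a solution is a *realization*. Two placements are *congruent* if they differ by an isometry, proper or not. The distance between placements $P$ and $P'$ is $\max_v\|P_v-P'_v\|$.

The *residual* of an edge is the distance from $\|P_u-P_v\|^2$ to the set of allowed squared lengths. We write $\varepsilon(P)$ for the largest residual and $f(P)$ for the sum of the squared residuals. The latter is the matrix completion cost of [1], up to normalization.

A *flex* of a realization $P$ is an assignment of velocities $\dot P$ such that

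$$(P_u-P_v)\cdot(\dot P_u-\dot P_v)=0$$

for every bar. Equivalently, every bar has residual $O(s^2)$ in $P+s\dot P$. A flex is *trivial* if it is the velocity field of a rigid motion.

### B. Trilateration

**Lemma 1.** *Let $a_0,\dots,a_k\in\mathbb R^3$ be affinely independent, where $k\in\{2,3\}$. Suppose that the squared distances among $p_0,\dots,p_k$ differ from those among the $a_i$ by at most $\varepsilon\le1$.*

*(i) Some isometry $T$ satisfies $p_i=Ta_i+O(\varepsilon)$ for all $i$. If $k=2$, it can be chosen proper.*

*(ii) If $k=3$ and $\big|\|p-p_i\|^2-\|z-a_i\|^2\big|\le\varepsilon$ for all $i$, then*

$$p=Tz+O\big((1+\|p-p_0\|)\,\varepsilon\big).$$

*The constants depend only on the congruence class of $(a_0,\dots,a_k)$.*

*Proof.* (i) The Gram matrices of the vectors $p_i-p_0$ and $a_i-a_0$ differ by $O(\varepsilon)$. The Cholesky factor is a smooth function near a positive definite matrix. For small $\varepsilon$, we can therefore let $T$ map the Gram–Schmidt frame of one simplex to that of the other. For $\varepsilon$ bounded away from zero, any $T$ with $Ta_0=p_0$ works. If $k=2$, we may precompose $T$ with the reflection in the plane of the $a_i$.

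(ii) We may assume that $T$ is the identity. Put $\mu=(1+\|p-p_0\|)\varepsilon$. By (i), $\|p-a_i\|^2=\|z-a_i\|^2+O(\mu)$. Subtracting the equation for $i=0$ gives $(p-z)\cdot(a_i-a_0)=O(\mu)$ for $i=1,2,3$. The vectors $a_i-a_0$ form a basis, which proves the claim. ∎

### C. Villarceau Circles

Fix the constants

$$\rho=\frac{10}{7},\qquad \delta=\arctan\frac17,\qquad \gamma=\frac\pi2-6\delta .$$

We use only that $\rho\cos\delta=\sqrt2$ and $0<\delta<\pi/12$. In particular, $0<\gamma<\pi/2$. Let $S$ be the rotation $e_1\mapsto e_2\mapsto e_3\mapsto e_1$, and define

$$c(\psi)=\rho(\cos\psi,\sin\psi,0),\qquad w(\varphi)=r(\varphi)(\cos\varphi,\sin\varphi,-\cos\varphi),\qquad r(\varphi)=\frac1{\sqrt2-\sin\varphi}.$$

The curve $w$ is a Villarceau circle of two tori, one with axis $e_3$ and one with axis $e_1$. The next lemma contains everything we need about it.

**Lemma 2.** *The curve $w$ parametrizes the circle $\{p:\|p-e_2\|^2=2,\ \|p-\mathbf 1\|^2=4\}$. For all $\varphi$ and $\psi$,*

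$$\begin{aligned}
\|w(\varphi)-c(\psi)\|^2&=\rho^2-1+2\rho\,r(\varphi)\big[\cos\delta-\cos(\varphi-\psi)\big],\\
\|w(\varphi)-Sc(\psi)\|^2&=\rho^2-1+2\rho\,r(\varphi)\big[\cos\delta-\cos(\psi-\varphi+\tfrac\pi2)\big].
\end{aligned}\tag{1}$$

*Proof.* For $p=(x,y,z)$, the two equations read $\|p\|^2=2y+1$ and $\|p\|^2=2(x+y+z)+1$. They are equivalent to $z=-x$ and $2(x^2+y^2)=(y+1)^2$, and they imply $y+1>0$. With $(x,y)=r(\cos\varphi,\sin\varphi)$, this becomes $\sqrt2\,r=1+r\sin\varphi$, which is the stated parametrization.

It follows that $\|w(\varphi)\|^2=2\sqrt2\,r-1=2\rho r\cos\delta-1$. Moreover,

$$w(\varphi)\cdot c(\psi)=\rho r\cos(\varphi-\psi),\qquad w(\varphi)\cdot Sc(\psi)=\rho r\sin(\varphi-\psi).$$

Expanding the squared norms gives (1). ∎

## IV. Distance-Geometric Inverse Kinematics

A *mechanism* consists of links, one of which is the base (link $0$), and $n\ge1$ revolute joints. Joint $j$ connects a parent link $a(j)$ to a different child link $a'(j)$. It is described by frames $F_j,F'_j\in\mathrm{SE}(3)$ fixed in these two links. The poses $T_\ell\in\mathrm{SE}(3)$ of the links satisfy $T_0=I$ and

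$$T_{a'(j)}F'_j=T_{a(j)}F_jR_z(\theta_j).\tag{2}$$

The graph of links and joints is connected and may contain cycles. We make no assumption on the frames.

Fix a spanning tree of this graph. For each $\Theta\in\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, the tree joints determine poses $T_\ell(\Theta)$ through (2). The equations (2) for the other joints are the loop closure conditions.

The task is specified by $m$ *marked points*, where point $k$ has coordinates $z_k$ in link $\ell_k$. We allow three kinds of constraint.

- A *goal* prescribes the position $y_k$ of a marked point on a moving link. Three non-collinear goals on one link prescribe its full pose.
- A *joint limit* confines $\theta_j$ to a closed arc. After rotating $F_j$ about its axis, we may write the limit as $|\theta_j|\le\lambda_j<\pi$.
- A *clearance* confines the distance between two marked points to a closed interval. This covers spherical obstacles, whose centres are marked on the base, and collisions between spheres carried by the links.

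The *kinematic error* $\kappa(\Theta)$ is the vector formed by the entries of $T_{a(j)}F_jR_z(\theta_j)-T_{a'(j)}F'_j$ for all non-tree joints and of $T_{\ell_k}z_k-y_k$ for all goals.

**Problem 2 (Inverse Kinematics).** Find $\Theta\in\mathbb T^n$ such that $\kappa(\Theta)=0$ and all joint limits and clearances hold.

We let $\Lambda\ge1$ bound the norms of the $z_k$ and of the translation parts of all $F_j$ and $F'_j$. Sections IV-A and IV-B construct a graph $G$ from these data.

### A. Kinematic Model

*1) Joints.* Each joint receives its own copy of twelve vertices, which we call a *coupler*. Seven of them are attached to links, with $o$ and $x_3$ attached to both.

| Vertices | Attached to | Coordinates |
|---|---|---|
| $o,x_1,x_2,x_3,t$ | parent | $0,e_1,e_2,e_3,\mathbf 1$ in the frame $F_j$ |
| $o,x_3,q_0,q_3$ | child | $0,e_3,c(0),c(\gamma)$ in the frame $F'_j$ |

The other five vertices, $w_1,q_1,w_2,q_2,w_3$, are floating. They are held by sixteen *coupler bars*, where $x_4$ means $x_1$.

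| Bars | Range | Squared lengths |
|---|---|---|
| $\{w_i,x_{i+1}\}$ and $\{w_i,t\}$ | $i=1,2,3$ | $2$ and $4$ |
| $\{q_i,o\}$ and $\{q_i,x_i\}$ | $i=1,2$ | $\rho^2$ and $\rho^2+1$ |
| $\{q_{i-1},w_i\}$ and $\{w_i,q_i\}$ | $i=1,2,3$ | both $\rho^2-1$ |

In the parent's joint frame, the first row confines $w_i$ to the circle $S^{i-1}w$, and the second confines $q_i$ to the circle $S^ic$. The third row is a path from $q_0$ to $q_3$.

The *standard placement* $h(\theta)$ puts $o,x_1,x_2,x_3,t$ at $0,e_1,e_2,e_3,\mathbf 1$, puts $q_i$ at $S^ic(\psi_i)$, and puts $w_i$ at $S^{i-1}w(\varphi_i)$, where

$$\psi_i=\theta-i\left(\tfrac\pi2+2\delta\right),\qquad \varphi_i=\psi_{i-1}-\delta.\tag{3}$$

By Lemma 2, it satisfies all sixteen bars. Since $S^3=I$ and $\psi_3\equiv\theta+\gamma\pmod{2\pi}$, it places $q_0$ and $q_3$ at $R_z(\theta)c(0)$ and $R_z(\theta)c(\gamma)$. The coupler therefore follows the joint through a full turn.

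The following lemma shows that it has no other placements, even approximately. The isometry $M$ is the pose of the child relative to the parent, and is not assumed to be proper.

**Lemma 3.** *There is an absolute constant $\eta_0>0$ with the following property. Let $0\le\eta\le\eta_0$, let $M$ be an isometry, and place a coupler so that*

- *$o,x_1,x_2,x_3,t$ are within $\eta$ of $0,e_1,e_2,e_3,\mathbf 1$;*
- *$o,x_3,q_0,q_3$ are within $\eta$ of the images under $M$ of $0,e_3,c(0),c(\gamma)$; and*
- *every coupler bar has residual at most $\eta$.*

*Then $M$ is proper, and there is an angle $\theta$ such that $M=R_z(\theta)+O(\eta)$ and the placement is within $O(\eta)$ of $h(\theta)$. The implied constants are absolute.*

*Proof.* The isometry $M$ moves $0$ and $e_3$ by at most $2\eta$. Composing it with a translation and a rotation of size $O(\eta)$ gives an orthogonal map $M_0=M+O(\eta)$ that fixes $e_3$ and has the same determinant $s_0=\pm1$. Hence, for some $\theta$,

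$$M_0c(0)=c(\theta),\qquad M_0c(\gamma)=c(\theta+s_0\gamma).$$

Move $o,x_1,x_2,x_3,t$ to their nominal positions, and move $q_0$ and $q_3$ to $c(\theta)$ and $c(\theta+s_0\gamma)$. All edge lengths are bounded, so the residuals remain $O(\eta)$.

Each floating vertex now has, up to $O(\eta)$, the prescribed squared distances from two fixed points on the axis of its circle. Their difference determines its coordinate along that axis up to $O(\eta)$. Its squared distance from the axis is then also correct up to $O(\eta)$. The circle has positive radius, so the vertex is within $O(\eta)$ of it. Move each floating vertex onto its circle. The residuals again remain $O(\eta)$.

The vertices are now at points $S^ic(\psi_i)$ and $S^{i-1}w(\varphi_i)$, with $\psi_0=\theta$ and $\psi_3=\theta+s_0\gamma$. We apply (1), rotated by $S^{i-1}$, to the two path bars at $w_i$. The factor $r$ is bounded away from zero. Since $0<\delta<\pi$, the estimate $\cos\alpha=\cos\delta+O(\eta)$ implies $\alpha\equiv\pm\delta+O(\eta)$. Thus there are signs $s_1,\dots,s_6$ such that, modulo $2\pi$,

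$$\varphi_i-\psi_{i-1}\equiv s_{2i-1}\delta+O(\eta),\qquad \psi_i-\varphi_i+\tfrac\pi2\equiv s_{2i}\delta+O(\eta).\tag{4}$$

Adding these six congruences gives

$$s_0\gamma\equiv\frac\pi2+\delta\sum_{k=1}^6s_k+O(\eta)\pmod{2\pi}.\tag{5}$$

The number $\pi/2+\delta\sum_{k=1}^6s_k$ lies in $[\gamma,\pi-\gamma]\subset(0,\pi)$. It is never congruent to $-\gamma$, and it equals $\gamma$ only when $s_1=\dots=s_6=-1$. There are finitely many sign patterns, so for sufficiently small $\eta_0$, equation (5) forces $s_0=1$ and $s_1=\dots=s_6=-1$. Then $M_0=R_z(\theta)$, and (4) agrees with (3) up to $O(\eta)$. ∎

*2) Links.* We attach four base vertices $b_0,b_1,b_2,b_3$ to the base at $0,e_1,e_2,e_3$, and add one vertex for each marked point.

Each link is given a *reference tetrahedron*. For the base, this is $(b_0,b_1,b_2,b_3)$. For any other link, choose an incident joint, and take $(o,x_1,x_2,x_3)$ if the link is its parent or $(o,x_3,q_0,q_3)$ if it is its child. Only two shapes occur, and both are nondegenerate.

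The *link bars* are the six edges of each reference tetrahedron, together with the four edges that join it to every other vertex attached to the same link. Their lengths are the distances in link coordinates.

### B. Constraints

*1) Goals.* A marked vertex with goal $y_k$ is joined to $b_0,\dots,b_3$ by bars whose lengths are the distances from $y_k$ to $0,e_1,e_2,e_3$.

*2) Joint limits.* In $h(\theta)$, the squared distance between $q_0$ and $x_1$ is $\rho^2+1-2\rho\cos\theta$. We therefore encode $|\theta_j|\le\lambda_j$ by the edge $\{q_0,x_1\}$ with the interval

$$\Big[0,\ \sqrt{\rho^2+1-2\rho\cos\lambda_j}\,\Big].$$

*3) Clearances.* Each clearance becomes an interval edge between its two marked vertices.

This completes $G$, which has $12n+m+4$ vertices. A link with $k$ attached vertices contributes $4k-10$ bars, and the numbers $k$ sum to $9n+m+4$ over at least two links. With $16n$ coupler bars and at most $4m$ goal bars, there are at most $52n+8m$ bars in total.

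### C. Solution Recovery

For every $\Theta\in\mathbb T^n$, define a placement $Q(\Theta)$ as follows. The base vertices are at $0,e_1,e_2,e_3$, marked point $k$ is at $T_{\ell_k}(\Theta)z_k$, and the coupler of joint $j$ is at $T_{a(j)}(\Theta)F_j\,h(\theta_j)$. The map $Q$ is smooth.

In the other direction, each angle can be read from its own coupler:

$$\theta_j=\operatorname{atan2}\big((P_{q_0}-P_o)\cdot(P_{x_2}-P_o),\ (P_{q_0}-P_o)\cdot(P_{x_1}-P_o)\big).\tag{6}$$

This formula is invariant under congruence, is smooth near the image of $Q$, and is a left inverse of $Q$.

### D. Equivalence to Distance Geometry

We can now state our main result.

**Theorem 1 (Stable equivalence of IK and the DGP).** *There is an absolute constant $C$ such that the following hold for every instance of Problem 2 and its graph $G$.*

*(a) The map $Q$ induces a bijection from the solutions of Problem 2 onto the congruence classes of realizations of $G$. Its inverse is (6).*

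*(b) For every placement $P$ with $\varepsilon=\varepsilon(P)\le1$, there are an isometry $g$ and angles $\Theta\in\mathbb T^n$ such that*

$$\max_v\|gP_v-Q_v(\Theta)\|\le Cn^2\Lambda^2\varepsilon,\qquad \|\kappa(\Theta)\|_\infty\le Cn^2\Lambda^2\varepsilon.\tag{7}$$

*If $P$ has the base vertices at their nominal positions, we may take $g=I$.*

*(c) At every solution $\Theta$, the derivative $DQ(\Theta)$ is injective, and the space of flexes of $Q(\Theta)$ is*

$$\{\text{trivial flexes}\}\ \oplus\ DQ(\Theta)\big(\ker D\kappa(\Theta)\big).$$

Part (b) does not require $P$ to be near a solution, or even that a solution exists. Its constant is uniform over all axis geometries and does not deteriorate at kinematic singularities. It also controls limits and clearances, because the length of every edge in $Q(\Theta)$ is within $2Cn^2\Lambda^2\varepsilon$ of its length in $P$.

*Proof.* We prove (b) in three steps, in which all implied constants are absolute. We then deduce (a) and (c).

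*Links.* Apply Lemma 1 to the reference tetrahedron of each link $\ell$. Link bars have length $O(\Lambda)$. We obtain an isometry $\hat T_\ell$, possibly improper, such that

$$P_v=\hat T_\ell z+O(\Lambda\varepsilon)\tag{8}$$

for every vertex $v$ attached to $\ell$ with link coordinates $z$. On the reference tetrahedron, the error is $O(\varepsilon)$. We take $g=\hat T_0^{-1}$ and replace $P$ by $gP$, so that $\hat T_0=I$. If the base vertices are nominally placed, we can choose $\hat T_0=I$ from the start.

Every vertex is joined to $b_0$ by a path of $O(n)$ link and coupler bars. Hence $\|P_v\|=O(n\Lambda)$ for all $v$, and the goal bars give $\|y_k\|=O(n\Lambda)$.

*Joints.* Express the coupler of joint $j$ in the frame $\hat T_{a(j)}F_j$, and put

$$M_j=(\hat T_{a(j)}F_j)^{-1}\,\hat T_{a'(j)}F'_j.$$

By (8), the three listed hypotheses of Lemma 3 hold with $\eta=C_1\Lambda\varepsilon$, where $C_1$ is absolute.

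Suppose first that $\eta>\eta_0$. Then $n^2\Lambda^2\varepsilon\ge(\eta_0/C_1)n\Lambda$. Both left sides of (7) are $O(n\Lambda)$ for any $\Theta$, so (7) holds.

Otherwise, Lemma 3 gives angles $\theta_j$ such that $M_j$ is proper, $M_j=R_z(\theta_j)+O(\eta)$, and

$$P_v=\hat T_{a(j)}F_j\,h_v(\theta_j)+O(\eta)\tag{9}$$

for each vertex $v$ of coupler $j$. Since the mechanism is connected and $\hat T_0=I$, every $\hat T_\ell$ is proper.

*Assembly.* Along the spanning tree, $\hat T_\ell$ is a product of at most $n$ factors $(F_jM_jF_j'^{-1})^{\pm1}$. The pose $T_\ell(\Theta)$ is the same product with $R_z(\theta_j)$ in place of $M_j$. Corresponding factors have rotation parts that differ by $O(\eta)$. Their translation parts have size $O(\Lambda)$ and differ by $O(\Lambda\eta)$.

Rotations preserve norms, so the rotation parts of corresponding partial products differ by $O(n\eta)$. The translation part of the full product is a sum of at most $n$ rotated translations, each of which differs by $O(n\Lambda\eta)$. Therefore

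$$\hat T_\ell z=T_\ell(\Theta)z+O(n^2\Lambda\eta)\qquad\text{whenever }\|z\|=O(\Lambda).\tag{10}$$

Equations (8), (9) and (10) prove the first inequality in (7).

For a non-tree joint, we have $\hat T_{a(j)}F_jM_j=\hat T_{a'(j)}F'_j$. Replacing $M_j$ by $R_z(\theta_j)$ changes the left side by $O(\eta)$. By (10), the loop closure error is then $O(n^2\Lambda\eta)$.

For a marked vertex $v$ with goal $y_k$, Lemma 1(ii) applied to the base tetrahedron gives $P_v=y_k+O(n\Lambda\varepsilon)$. Together with the first inequality in (7), this bounds the goal error and proves (b).

*Bijection.* If $\kappa(\Theta)=0$, then (2) holds at every joint, so $Q(\Theta)$ satisfies every bar. It satisfies the interval edges exactly when $\Theta$ obeys the limits and clearances. Thus solutions give realizations.

Conversely, (b) with $\varepsilon=0$ shows that every realization is congruent to some $Q(\Theta)$ with $\kappa(\Theta)=0$. The interval edges show that this $\Theta$ is a solution. Injectivity follows from (6), which proves (a).

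*Flexes.* Since $Q$ has a smooth left inverse, $DQ$ is injective. Its image vanishes on the base vertices, so it meets the trivial flexes only in zero. Flexes involve only bars, so we now delete all limits and clearances. Implied constants in this step may depend on the instance and the flex.

For $\Theta'$ near $\Theta$, we have $\varepsilon(Q(\Theta'))=O(\|\kappa(\Theta')\|)$. Indeed, the coupler bars hold exactly, every attached vertex is within $O(\|\kappa(\Theta')\|)$ of the position given by its link's pose, and the goal errors are components of $\kappa$. If $D\kappa\,\dot\Theta=0$, then $\varepsilon(Q(\Theta+s\dot\Theta))=O(s^2)$, and so $DQ\,\dot\Theta$ is a flex.

Conversely, let $\dot P$ be a flex. A nondegenerate tetrahedron has only trivial flexes, so after subtracting a trivial flex we may assume that $\dot P$ vanishes on the base vertices. The placement $Q(\Theta)+s\dot P$ has residual $O(s^2)$. By (b) with $g=I$, there are angles $\Theta_s$ such that

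$$Q(\Theta)+s\dot P=Q(\Theta_s)+O(s^2),\qquad \kappa(\Theta_s)=O(s^2).$$

Applying (6) to the first equation gives $\Theta_s=\Theta+s\dot\Theta+O(s^2)$ for some $\dot\Theta$. Comparing first-order terms yields $\dot P=DQ\,\dot\Theta$ and $D\kappa\,\dot\Theta=0$. This proves (c). ∎

Call a solution $\Theta$ *regular* if $\kappa^{-1}(0)$ is a smooth submanifold near $\Theta$ with tangent space $\ker D\kappa(\Theta)$. For a serial arm with a pose goal, this holds whenever the manipulator Jacobian has rank six.

**Corollary 1.** *Let $\Theta$ be a regular solution at which all limits and clearances hold strictly. Near $Q(\Theta)$, the realizations of $G$ form a smooth manifold, and the Hessian of $f$ at $Q(\Theta)$ is positive definite on its normal space.*

*Proof.* The map $(g,\Theta')\mapsto gQ(\Theta')$ is a smooth embedding, because $g$ is recovered from the base vertices and $\Theta'$ from (6). By Theorem 1(a), the realizations near $Q(\Theta)$ form a manifold. By Theorem 1(c), its tangent space is the space of flexes. Only bars contribute to $f$ near $Q(\Theta)$, so the Hessian is $2J^{\mathsf T}J$, where $J$ is the Jacobian of the squared bar lengths. Its kernel is also the space of flexes. ∎

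This is the Morse–Bott property. It is the nondegeneracy condition under which Rebjock and Boumal [16] prove local superlinear convergence of trust regions with truncated conjugate gradients, the type of method used in [1].

### E. Special Cases

Planar robots are mechanisms with parallel axes, and the spherical joints of [1] are pairs of revolute joints. Theorem 1 applies to both, with realizations taken in $\mathbb R^3$.

Because loops are allowed, the bijection also extends to prismatic joints of bounded stroke, by way of the Sarrus linkage [17]. Suppose that the relative pose of two joint frames is the translation by $de_3$, with $d\in[d^-,d^+]$. Shift one frame so that $d^->0$, and choose $L>d^+/2$. Replace the joint by two planar arms that connect the frame origins, each with three revolute joints and two links of length $L$. The axes of one arm are parallel to $e_1$, and those of the other to $e_2$.

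The two arms force the relative pose $(R,p)$ to satisfy $Re_i=e_i$ and $p\cdot e_i=0$ for $i=1,2$. Hence $R=I$ and $p=de_3$ for some $d$. In each arm, limit the shoulder angle $\alpha$, measured from $e_3$, to $[-\pi/2,0]$. Limit the elbow angle $\beta$ to the subinterval of $(0,\pi)$ on which $2L\cos(\beta/2)\in[d^-,d^+]$.

The wrist lies at distance $2L\cos(\beta/2)$ in the direction $\alpha+\beta/2\in(-\pi/2,\pi/2)$. It is therefore on the axis exactly when $\alpha=-\beta/2$, and then $d=2L\cos(\beta/2)$. The wrist angle must be $-(\alpha+\beta)$. Each allowed $d$ thus corresponds to exactly one choice of the six angles.

## V. Lower Bounds

In this section, we show that floating points are necessary in general and that the first bound in (7) has the right order in $n$. We consider serial chains with links $0,\dots,n$. Joint $j$ connects links $j-1$ and $j$ and has axis $A_j$. Consecutive axes are assumed to be distinct lines.

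### A. Models Without Floating Points

Consider a chain with no goals, limits or clearances. An *attached model* is an instance of Problem 1 with the following properties:

- its vertices are points fixed in the links, including four non-coplanar points of the base and two distinct points on each axis; and
- the resulting placement $Q(\Theta)$ is a realization for every $\Theta$.

Its edges may join any vertices and may carry intervals. The model is *exact* if every realization is congruent to some $Q(\Theta)$. It is *stable* if, for some constant $C'$, every placement $P$ with $\varepsilon(P)\le1$ is within $C'\varepsilon(P)$ of a congruent copy of some $Q(\Theta)$. A stable model is exact.

For distinct points $u,\tilde u\in A_j$ and distinct points $v,\tilde v\in A_{j+1}$, put

$$\Delta=\det(\tilde u-u,\ \tilde v-v,\ v-u).$$

We regard $\Delta$ as a function of the positions of these four vertices. It vanishes exactly when they are coplanar.

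**Lemma 4.** *Suppose that $A_j$ and $A_{j+1}$ lie in a plane $\Pi$. There is a rigid velocity field $X$, normal to $\Pi$ at every point of $\Pi$, such that moving $v,\tilde v$ with $X$ while holding $u,\tilde u$ fixed changes $\Delta$ at a nonzero rate.*

*Proof.* If the axes intersect, let $X$ be a constant unit normal $\nu$ of $\Pi$. The rate is $\det(\tilde u-u,\tilde v-v,\nu)\ne0$.

If they are parallel, choose coordinates in which they have direction $e_3$ and pass through $0$ and $de_1$, with $d\ne0$. Let $X(x,y,z)=(0,-z,y)$. Writing $\tilde u-u=\alpha e_3$ and $\tilde v-v=\beta e_3$, the rate is $\alpha\beta d\ne0$. ∎

**Theorem 2.** *A serial chain has*

*(i) an exact attached model if and only if every two consecutive axes are coplanar;*

*(ii) a stable attached model if and only if every two consecutive axes intersect.*

The sufficiency in (i) is the result of [1]. We include its short proof.

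*Proof.* Say that a vertex *belongs* to the link in which it is fixed. If it belongs to a link and lies on the axis shared with a neighbouring link, it also belongs to that neighbour. The links to which a vertex belongs are consecutive.

*Sufficiency in (i).* Take the required points, and join every two that belong to a common link by a bar. Each moving link carries a coplanar set, and every congruent copy of a coplanar set is its image under a proper isometry. After normalizing the base, a realization therefore assigns a proper pose to each link. Consecutive poses agree on two points of their common axis, so they differ by a joint rotation.

*Necessity in (i).* We show that in an exact model, the vertices belonging to any link $j\ge1$ are coplanar. Starting from some $Q(\Theta)$, reflect all vertices belonging to links $j,\dots,n$ in a plane through $A_j$. Those that also belong to an earlier link lie on $A_j$ and do not move.

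An edge with both ends reflected, or with neither, keeps its length. For an edge with one reflected end, the new position of that end can also be reached by a rotation about $A_j$. The new length thus occurs in some $Q(\Theta')$ and is allowed. Hence the reflected placement is a realization.

If link $j$ carried four non-coplanar vertices, their orientation relative to the four base points would be reversed. The realization would then be congruent to no $Q(\Theta')$. This proves the claim, and in particular $A_j$ and $A_{j+1}$ are coplanar.

*Sufficiency in (ii).* Choose two vertices on each axis, including its intersections with the neighbouring axes, and use a single shared vertex for each intersection point. Each link $1,\dots,n-1$ then carries a nondegenerate triangle. Give link $n$ a third vertex off $A_n$, make all triangle sides bars, and join the base points by a complete graph.

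Lemma 1 fits a pose to every link with error $O(\varepsilon)$. After normalizing the base, these poses can all be chosen proper. Consecutive poses agree up to $O(\varepsilon)$ on two distinct points of their common axis, so they differ by a joint rotation up to $O(\varepsilon)$. The assembly step in the proof of Theorem 1 gives stability, with a constant that depends on the chain.

*Necessity in (ii).* We first show that if the length of an edge $\{p,p'\}$ is independent of $\Theta$, then its ends belong to a common link. Otherwise, we may suppose that the last link of $p$ is $i$ and the first link of $p'$ is $k>i$. Then $p\notin A_{i+1}$ and $p'\notin A_k$. Some configuration has $p'\notin A_{i+1}$. This is immediate if $k=i+1$, and otherwise turning joint $k$ moves $p'$ on a circle while $A_{i+1}$ stays fixed. From such a configuration, turning joint $i+1$ changes the length, a contradiction.

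The squared length of every other edge is a nonconstant analytic function on $\mathbb T^n$. We can therefore choose $\Theta$ at which all those edges lie strictly inside their intervals.

Now suppose that the model is stable and that $A_j$ and $A_{j+1}$ do not meet. By the necessity in (i), these axes are parallel, and all vertices of link $j$ lie in their plane $\Pi$. Let $W$ be the set of vertices that belong to some link after $j$. No vertex of $W$ belongs to a link before $j$, since it would lie on both axes. Let $\dot P$ equal the field $X$ of Lemma 4 on $W$, and zero elsewhere.

This velocity field is rigid on every link other than $j$, and is normal to $\Pi$ on link $j$. It therefore preserves all edges of constant length to first order. The other edges stay inside their intervals under small perturbations. Hence $Q(\Theta)+s\dot P$ has residual $O(s^2)$.

However, $|\Delta|$ has exact order $|s|$ on this placement, while $\Delta$ vanishes on every congruent copy of every $Q(\Theta')$. Since $\Delta$ is locally Lipschitz, the distance to all those copies is at least a constant times $|s|$. This contradicts stability. ∎

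### B. Conditioning of the Two-Point Model

The same twist is present at nonsingular solutions of the model in [1]. That model has two vertices on each axis and six bars for each pair of consecutive axes. Its other bars lie within the base, lie within the last link, or join goal points on the last link to the base. We take it without interval edges and without merging coincident vertices.

**Proposition 1.** *Consider this model for a chain with $n\ge2$ and coplanar consecutive axes. Let $\Theta$ be a solution at which joint velocities can produce every rigid velocity of the goal points. Then there is a direction $\dot P$ such that $f(Q(\Theta)+s\dot P)=O(s^4)$, while the distance from $Q(\Theta)+s\dot P$ to the set of realizations is at least a positive constant times $|s|$ for small $s$.*

*Proof.* Fix $j<n$. Apply the field $X$ of Lemma 4 to the vertices assigned to $A_{j+1},\dots,A_n$ and to the last link, and give the other vertices zero velocity. This preserves every bar except possibly the goal bars to first order. By hypothesis, we can add a velocity $DQ\,\dot\Theta$ that cancels the motion of the goal points. The sum $\dot P$ is a flex, so the cost is $O(s^4)$.

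Since $\Delta\circ Q=0$, the added velocity does not affect the nonzero derivative of $\Delta$. The six bars between the four axis points force $\Delta=0$ in every realization. The distance bound follows as before. ∎

Thus the analogue of Corollary 1 fails for this model, and a residual $\varepsilon$ can conceal an error of order $\sqrt\varepsilon$. For the UR10 without joint limits, the plots in [1] show median position errors near $10^{-3.5}$ m for the distance-based solver and $10^{-12}$ m for the angle-based one. Proposition 1 offers a possible explanation, which we have not tested numerically.

### C. Growth of the Error

Consider a chain with $n=2k+1\ge3$ joints. At $\Theta=0$, let its axes have direction $e_3$ and pass through $0,e_1,\dots,2ke_1$.

**Proposition 2.** *Take any graph with realizations $Q(\Theta)$, $\Theta\in\mathbb T^n$, in which the axis points initially at $e_3,0,ke_1,2ke_1$ are vertices carried by the chain. Floating vertices are allowed. Suppose that in $Q(0)$ every edge has length at most $B$, and every vertex is within $B$ of the segment $[0,2ke_1]$. Then, for $0<\tau\le n^{-2}$, some placement has residual $O_B(\tau)$ and is at distance at least $k^2\tau/5$ from every congruent copy of every $Q(\Theta)$.*

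*Proof.* Bend $Q(0)$ by the map $p\mapsto p+\tau U(p)$, where $U(x,y,z)=(-xz,0,x^2/2)$. For the ends $p=(x,y,z)$ and $p'=(x',y',z')$ of an edge,

$$2(p-p')\cdot\big(U(p)-U(p')\big)=-(x-x')^2(z+z')=O_B(1),$$

and $\|U(p)-U(p')\|=O_B(n)$. Every squared length therefore changes by $O_B(\tau+n^2\tau^2)=O_B(\tau)$.

The bending fixes $0$ and $e_3$. The second difference of the images of $0,ke_1,2ke_1$ is $k^2\tau e_3$. In a congruent copy of any $Q(\Theta)$, the corresponding second difference is perpendicular to the unit vector $a$ between the two vertices on the first axis.

If such a copy is within $\mu$ of the bent placement, then $\|a-e_3\|\le2\mu$, and the two second differences differ by at most $4\mu$. Taking inner products with $a$ gives $k^2\tau(1-2\mu)\le4\mu$. Since $k^2\tau\le1/4$, we obtain $\mu\ge k^2\tau/5$. ∎

Our graph for this chain satisfies the hypotheses with $\Lambda=1$ and an absolute constant $B$. The factor $n^2$ in the first inequality of (7) is therefore optimal, both for our model and for any other model with $B$ bounded independently of $n$.

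## VI. Conclusion

We have shown that the IK problem of every revolute mechanism is equivalent to a DGP with twelve vertices per joint. The equivalence preserves solutions, approximate solutions and infinitesimal motions. For serial chains, coplanarity is exactly the condition for an exact model without floating points, and a single pair of parallel consecutive axes already rules out a stable one.

### A. Limitations

Our graph has six times as many vertices per joint as that of [1], and we have not computed or optimized the constant $C$. We report no experiments, and the results say nothing about local minima of $f$ away from the solution set. The proofs require placements in $\mathbb R^3$, so they do not imply that semidefinite relaxations are tight. Helical joints and unrestricted three-axis ball joints are not covered.

### B. Future Work

A coupler that lets two non-flat links turn freely and enforces their relative handedness needs at least two floating points. With only one, reflecting the child in a plane through the axis and that point gives another realization, as in the proof of Theorem 2. Our coupler uses five, and we do not know the minimum. It also remains to be measured whether the better conditioning outweighs the larger graph in practical solvers.

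## References

[1] F. Marić, M. Giamou, A. W. Hall, S. Khoubyarian, I. Petrović, and J. Kelly, "Riemannian optimization for distance-geometric inverse kinematics," *IEEE Trans. Robot.*, vol. 38, 2022. arXiv:2108.13720.

[2] J. M. Porta, L. Ros, and F. Thomas, "Inverse kinematics by distance matrix completion," in *Proc. Int. Workshop Computational Kinematics*, 2005.

[3] M. Giamou, F. Marić, D. M. Rosen, V. Peretroukhin, N. Roy, I. Petrović, and J. Kelly, "Convex iteration for distance-geometric inverse kinematics," *IEEE Robot. Autom. Lett.*, vol. 7, 2022. arXiv:2109.03374.

[4] O. Limoyo, F. Marić, M. Giamou, P. Alexson, I. Petrović, and J. Kelly, "Generative graphical inverse kinematics," arXiv:2209.08812.

[5] H. Dai, G. Izatt, and R. Tedrake, "Global inverse kinematics via mixed-integer convex optimization," *Int. J. Rob. Res.*, vol. 38, pp. 1420–1441, 2019.

[6] L. Wu and R. Tron, "IKSPARK: Obstacle-aware inverse kinematics via convex optimization," arXiv:2403.12235.

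[7] B. Hendrickson, "Conditions for unique graph realizations," *SIAM J. Comput.*, vol. 21, pp. 65–84, 1992.

[8] L. Liberti, C. Lavor, N. Maculan, and A. Mucherino, "Euclidean distance geometry and applications," *SIAM Rev.*, vol. 56, pp. 3–69, 2014.

[9] A. B. Kempe, "On a general method of describing plane curves of the $n$th degree by linkwork," *Proc. London Math. Soc.*, vol. 7, pp. 213–216, 1876.

[10] M. Kapovich and J. J. Millson, "Universality theorems for configuration spaces of planar linkages," *Topology*, vol. 41, pp. 1051–1107, 2002.

[11] H. C. King, "Configuration spaces of linkages in $\mathbb R^n$," arXiv:math/9811138, 1998.

[12] Y. Villarceau, "Théorème sur le tore," *Nouvelles Annales de Mathématiques*, vol. 7, 1848.

[13] G. T. Bennett, "A new mechanism," *Engineering*, vol. 76, 1903.

[14] E. F. Fichter and K. H. Hunt, "The fecund torus, its bitangent-circles and derived linkages," *Mech. Mach. Theory*, vol. 10, 1975.

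[15] K. H. Hunt, "Constant-velocity shaft couplings: A general theory," *J. Eng. Ind.*, vol. 95, 1973.

[16] Q. Rebjock and N. Boumal, "Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices," arXiv:2311.07404.

[17] P. F. Sarrus, "Note sur la transformation des mouvements rectilignes alternatifs en mouvements circulaires, et réciproquement," *C. R. Acad. Sci. Paris*, vol. 36, 1853.
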